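\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmax}{\overline{h}}
\newcommand{\hmin}{\underline{h}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[3]

\title{Optimal and near-optimal space-time discretizations
of Euler's method for reachable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieger and Wawryk proposed a greedy algorithm that selects time steps and
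spatial grids for the set-valued Euler scheme, and proved that it terminates.
We compare it with the cheapest discretization whose a priori error bound meets
the tolerance $\eps$, for bounded Lipschitz differential inclusions in $\R^d$
with compact convex velocity sets. If the velocity set has interior points at
some reachable state, the minimal number of computed grid points is asymptotic
to an explicit constant times $\eps^{-(3d+1)}$, and a new two-pass algorithm
attains this constant. If it has interior points at every reachable state, the
cost of the greedy discretization is asymptotically within an explicit factor
of the minimum that depends only on $d$. For degenerate velocity sets this can
fail, but each phase of the greedy algorithm remains near-optimal for its own
cost estimator, compared with all refinements that meet half the tolerance.
\end{abstract}

\section{Introduction}

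The reachable set of a control system at time $t$ consists of the endpoints of
all admissible trajectories on $[0,t]$. It is needed whenever a decision must
account for every possible input or disturbance, and it can rarely be found
without numerical computation.

\medskip

For linear systems, one can exploit convexity, see e.g.\ \cite{Girard}.
Nonlinear systems have been treated by local linearization \cite{Althoff}, by
optimal control solvers \cite{Baier}, and by set-valued versions of Euler's
method \cite{Dontchev}. The fully discrete Euler scheme of \cite{Beyn,Komarov}
stores the reachable sets on grids. It comes with an a priori error bound, but
it computes very many grid points. One remedy is to evolve only the boundaries
of the sets \cite{Rieger}.

\medskip

Another remedy, due to Rieger and Wawryk \cite{RW1}, is to let the time step
and the grid vary in time. Their algorithm repeatedly subdivides the time
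interval with the best quotient of error decrease and estimated cost increase,
and occasionally runs Euler's scheme to update the cost estimator. Their main
result \cite[Theorem 4.8]{RW1} is that this process terminates. In \cite{RW2},
they extend the approach to boundary tracking and prove termination for an
abstract class of cost and error functions. Neither termination theorem bounds
the number of subdivisions or the cost of the result.

Greedy rules of this kind are classical for separable costs \cite{Fox}, and
optimality theorems are known for adaptive tree approximation, finite elements
and time stepping \cite{Binev,Diening,Feischl}. They do not cover the present
setting. Here the cost couples neighbouring intervals, the estimator is learned
from the algorithm's own output, and the true cost depends on which grid points
the scheme actually reaches. We know of no earlier optimality result for this
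problem.

\medskip

In this paper, we prove three such results for bounded Lipschitz inclusions
$\dot x\in F(x)$ with compact convex values. Let $\hat C^*(\eps)$ be the least
number of grid points computed by Euler's scheme, over all time steps and grid
sizes for which the error bound is at most $\eps$.
\begin{itemize}
\item[i)] In terms of the estimated cost, each phase of the greedy algorithm is
within a constant factor of every sequence of subdivisions that starts from the
same discretization and reaches half the tolerance
(Theorem~\ref{thm:phase}). The factor depends only on $d$ once the time steps
are at most the inverse Lipschitz constant. This result is not asymptotic, and
it allows degenerate velocity sets.
\item[ii)] We compute $\lim_{\eps\to0}\eps^{3d+1}\hat C^*(\eps)$ explicitly. It
is positive exactly when $F(x)$ has interior points at some reachable state
$x$. In that case, a two-pass algorithm has total cost
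$(1+o(1))\hat C^*(\eps)$ (Theorem~\ref{thm:optimal}).
\item[iii)] If $F(x)$ has interior points at every reachable state, then, along
any sequence of tolerances decreasing to zero, the greedy algorithm makes
$\Theta(1/\eps)$ subdivisions and returns a discretization whose true cost is
at most $(\overline\kappa_d+o(1))\hat C^*(\eps)$ (Theorem~\ref{thm:greedy}).
The constant is explicit, with $\overline\kappa_1<5.6$ and
$\overline\kappa_2<32$. We also show that the greedy algorithm does lose a
factor that is exponential in $d$.
\end{itemize}

The examples in the final section illustrate the constants and show that the
hypothesis in iii) cannot simply be dropped. Optimality always refers to the
Euler scheme and the error bound of \cite{RW1}. We make no comparison with
other schemes, and we do not determine the order of $\hat C^*(\eps)$ when all
velocity sets are degenerate.

\section{Notation}

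Distances in $\R^d$ are measured in the maximum norm. The closed ball with
centre $x$ and radius $r$ is $B_r(x)$, and $B_r:=B_r(0)$. We write $|A|$ for
Lebesgue measure, $\#A$ for cardinality, $\dist_H$ for the Hausdorff distance,
and $x_+:=\max\{x,0\}$. The relation $x\lesssim y$ means $x\le Ky$ with a
constant $K$ whose admissible dependence is stated in each context, and
$x\asymp y$ means $x\lesssim y\lesssim x$.

For compact $A\subset\R^d$ and $\rho>0$, let
$\pi_\rho(A):=(A+B_{\rho/2})\cap\rho\Z^d$. The cubes $B_{\rho/2}(x)$ with
$x\in\pi_\rho(A)$ have disjoint interiors, cover $A$ and lie in $A+B_\rho$, so
\begin{equation}\label{count}
|A|\le\rho^d\,\#\pi_\rho(A)\le|A+B_\rho|.
\end{equation}
A set is $\xi$-separated if its points have mutual distances greater than
$\xi$. A maximal $\xi$-separated subset $Z$ of $A$ satisfies
\begin{equation}\label{pack}
\xi^d\,\#Z\le|A+B_\xi|\quad\text{and}\quad
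|A+B_{\xi'}|\le(2\xi+2\xi')^d\,\#Z\quad\forall\,\xi'>0.
\end{equation}

\section{Euler's method and the greedy algorithm}

Let $L,P,T>0$, and let $X_0\subset\R^d$ be nonempty and compact. Throughout,
$F$ is a set-valued map on $\R^d$ that is $L$-Lipschitz with respect to
$\dist_H$ and has nonempty compact convex values in $B_P$. We denote by $R(t)$
the set of all values $x(t)$ of absolutely continuous solutions of
\[
\dot x(s)\in F(x(s))\ \text{for a.e. }s\in(0,T),\qquad x(0)\in X_0.
\]
The sets $R(t)$ and $\mc R:=\bigcup_{t\in[0,T]}R(t)$ are compact, and
$t\mapsto R(t)$ is $P$-Lipschitz. We abbreviate
\[
w(t):=e^{L(T-t)},\qquad\gamma:=2LP,\qquad q:=3d+1.
\]

\begin{definition}
A discretization $\delta$ consists of nodes $0=t_0<\dots<t_n=T$ and grid sizes
$\rho_0,\dots,\rho_n>0$. With $I_k:=[t_{k-1},t_k]$ and $h_k:=t_k-t_{k-1}$, its
discrete reachable sets are
\begin{equation}\label{euler}
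R_\delta(0):=\pi_{\rho_0}(X_0),\qquad
R_\delta(k):=\bigcup_{x\in R_\delta(k-1)}\pi_{\rho_k}(x+h_kF(x)).
\end{equation}
Its error bound $E(\delta):=\sum_{k=0}^n\mc E_k$ and its true cost
$\hat C(\delta):=\sum_{k=0}^{n-1}\hat{\mc C}_k$ are given by
\begin{gather*}
\mc E_0:=w(0)\frac{\rho_0}2,\qquad
\mc E_k:=\Big(LPh_k+(1+Lh_k)\frac{\rho_k}{2h_k}\Big)\int_{I_k}w(t)\,dt
\quad(k\ge1),\\
\hat{\mc C}_k:=\sum_{x\in R_\delta(k)}\#\pi_{\rho_{k+1}}(x+h_{k+1}F(x)).
\end{gather*}
The minimal cost is $\hat C^*(\eps):=\min\{\hat C(\delta):E(\delta)\le\eps\}$.
\end{definition}

The quantities $E$ and $\hat C$ are those of \cite{RW1}. We use the estimate
\begin{equation}\label{apriori}
\dist_H(R(t_k),R_\delta(k))\le E(\delta),\qquad k=0,\dots,n,
\end{equation}
from \cite[Theorem 3.3]{RW1}, which goes back to \cite{Beyn,Komarov} in the
uniform case. Since $w$ is decreasing, we also have
\begin{equation}\label{Elow}
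E(\delta)\ge LP\sum_{k=1}^nw(t_k)h_k^2+\frac12\sum_{k=0}^nw(t_k)\rho_k.
\end{equation}
In particular, $\sum_k\rho_k\le2E(\delta)$, and $\max_kh_k\to0$ as
$E(\delta)\to0$.

\medskip

We now describe \cite[Algorithm 2]{RW1}. It starts from the discretization
$\delta^{(0)}$ with $n=1$ and $\rho_0=\rho_1=\gamma T^2$, and it maintains the
coupling $\rho_k=\gamma h_k^2$. We extend this relation to $k=0$ by setting
$h_0:=(\rho_0/\gamma)^{1/2}$, and we regard $I_0:=\{0\}$ as a \emph{cell} of
size $h_0$, called the initial cell. The other cells are the intervals $I_k$,
of size $h_k$. Thus the node $t_k<T$ has the cell $I_k$ on its left and
$I_{k+1}$ on its right.

To \emph{subdivide} $I_0$ means to halve $h_0$, and to subdivide an interval
means to bisect it. A \emph{refinement} is the result of finitely many
subdivisions. In a refinement of $\delta^{(0)}$, all intervals are dyadic, and
$t_k\le2t_{k-1}$ for $k\ge2$.

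The cost estimator depends on integers $a=d_R$ and $b=d_F$, which represent the
dimensions of the reachable sets and of the velocity sets. We always assume
$0\le b\le a\le d$ and $a\ge1$, and we put $p:=2a+b$. (For $a=0$, the selection
rule below divides by zero.) A run of \eqref{euler} yields the surrogate
volumes
\[
\hat v_{R,k}:=\rho_k^a\,\#R_\delta(k),\qquad
\hat v_{F,k}:=\frac{\hat{\mc C}_k}{\#R_\delta(k)}
\Big(\frac{\rho_{k+1}}{h_{k+1}}\Big)^b\ \ (k<n),\qquad
\hat v_{F,n}:=\hat v_{F,n-1}.
\]
Let $v_R$ and $v_F$ be their piecewise linear interpolants, and define the
\emph{weight} $\nu:=\gamma^{-a-b}v_Rv_F>0$. The estimated cost of a refinement
is
\[
C:=\sum_{k=0}^{n-1}\mc C_k,\qquad\mc C_k:=\nu(t_k)h_k^{-2a}h_{k+1}^{-b}.
\]
Subdividing $I_k$ lowers $E$ by an amount $\mc D_k$ and raises $C$ by an amount
$\Delta C_k$. Direct computation, as in \cite[Lemmas 4.2 and 4.4]{RW1}, gives
\begin{gather}
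\mc D_0=\tfrac38\gamma w(0)h_0^2,\qquad
\mc D_k=\tfrac\gamma2\big(h_k+\tfrac34Lh_k^2\big)\int_{I_k}w(t)\,dt
\quad(k\ge1),\label{dE}\\
\Delta C_k=c_k+(4^a-1)\mc C_k+(2^b-1)\mc C_{k-1},\label{dC}
\end{gather}
where $c_k:=\nu(t_k-h_k/2)(h_k/2)^{-p}$ for $k\ge1$, and
$c_0=\mc C_{-1}=\mc C_n:=0$.

\begin{algorithm}[ht]
\KwIn{Thresholds $\eps_1>\dots>\eps_{\ell_{\max}}>0$.}
$\delta\gets\delta^{(0)}$; run \eqref{euler} and compute $\nu$\;
\For{$\ell\gets1$ \KwTo $\ell_{\max}$}{
\While{$E(\delta)>\eps_\ell$}{
subdivide a cell $I_k$ that maximizes $\mc D_k/\Delta C_k$\;}
$\delta_\ell\gets\delta$; run \eqref{euler} and recompute $\nu$\;}
\caption{The greedy algorithm of Rieger and Wawryk}\label{alg:greedy}
\end{algorithm}

Algorithm~\ref{alg:greedy} follows the description in the text of \cite{RW1}.
Ties may be broken arbitrarily. We call one subdivision a \emph{step} and one
complete while loop a \emph{phase}. Both factors of $\nu$ are positive and
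affine on every interval $I$ that occurs in a phase. If $t'$ is the midpoint of
$I$, we therefore have
\begin{equation}\label{spline}
\nu(t)\le4\nu(t')\qquad\forall\,t\in I.
\end{equation}

\section{Near-optimality for the estimated cost}

In this section, we study one phase. It has threshold $\eps$ and weight $\nu$,
and it starts from a discretization $\delta^-$. We begin with a quantitative
form of the termination theorem. The idea of examining the steps in which a
smallest cell is selected comes from \cite{RW1,RW2}.

\begin{lemma}\label{lem:terminate}
If $\eps<E(\delta^-)$, then the phase ends after $O(1/\eps)$ steps, and its
final discretization satisfies $h_k\asymp\eps$ for $k=0,\dots,n$. The constants
may depend on the problem, on $\delta^-$ and on $\nu$, but not on $\eps$.
\end{lemma}

\begin{proof}
We have $\nu\asymp1$ and $\mc D_j\asymp h_j^2$. Suppose that a cell $I_k$ of
minimal size is selected. By \eqref{dC}, we have $\Delta C_j\lesssim h_k^{-p}$
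for all $j$. If $k\ge1$, then $\Delta C_k\ge c_k\gtrsim h_k^{-p}$. If $k=0$,
then $b\le2a$ gives
\[
\Delta C_1\lesssim h_1^{-p}+h_1^{-2a}h_0^{-b}+h_0^{-2a}h_1^{-b}
\lesssim h_0^{-2a}h_1^{-b}\lesssim\Delta C_0,
\]
so the selection rule implies $h_1\lesssim h_0$, and again
$\Delta C_k\gtrsim h_k^{-p}$. In both cases, the selection rule yields
$h_j\lesssim h_k$ for all $j$.

All sizes are of the form $2^{-i}T$, so other steps do not increase the ratio
of the largest to the smallest size. Hence this ratio is bounded throughout the
phase, and $h_j\asymp1/n\asymp E$ for all $j$. The number of steps made so far
is at most $n+\log_2(T/h_0)\lesssim1/E$. Since a step at most halves the sizes,
both claims follow.
\end{proof}

The constants in Lemma~\ref{lem:terminate} depend on $\max\nu/\min\nu$ and on
$e^{LT}$, and these are large precisely when a non-uniform discretization is
useful. The next theorem avoids this dependence.

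\begin{theorem}\label{thm:phase}
Let $\delta^+$ be the final discretization of the phase, and suppose that all
intervals of $\delta^-$ have length at most $\chi/L$. There is a constant $K$,
depending only on $d$ and $\chi$, such that
\[
C(\delta^+)\le K\,C(\delta')
\]
for every refinement $\delta'$ of $\delta^-$ with $E(\delta')\le\eps/2$. One
can always take $\chi=LT$, and one can take $\chi=1$ if $E(\delta^-)\le2P/L$.
\end{theorem}

\begin{proof}
The last statement follows from $\mc E_k\ge\gamma h_k^2$ for $k\ge1$. In this
proof, implicit constants depend only on $d$ and $\chi$. Every cell of every
refinement of $\delta^-$ satisfies
\begin{equation}\label{size}
\mc D_k\asymp\mc E_k\asymp\gamma w(t)h_k^2\qquad\forall\,t\in I_k.
\end{equation}
Since $C(\delta^-)\le C(\delta')$, we may assume that the phase contains a
step. Let $\Lambda$ be the smallest of the quotients $\mc D_k/\Delta C_k$
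selected in the phase, and let $\delta$ be a discretization at which it is
selected. Then
\begin{equation}\label{price}
E(\delta)>\eps\quad\text{and}\quad\mc D_k\le\Lambda\,\Delta C_k\
\text{ for all cells of }\delta.
\end{equation}
It suffices to prove
\begin{equation}\label{goal}
C(\delta^+)-C(\delta^-)\lesssim\eps/\Lambda\qquad\text{and}\qquad
E(\delta)\lesssim\Lambda\,C(\delta').
\end{equation}

\medskip
\noindent\textbf{Step 1:} The first inequality in \eqref{goal} holds.
\medskip

Consider a term $\mc C_k$ of $C(\delta^+)$ that was created or changed during
the phase, and the last step in which this happened. A change multiplies the
term by at least $2$, so $\mc C_k\le2\Delta C\le2\mc D/\Lambda$, where
$\Delta C$ and $\mc D$ refer to that step. The step produced one of the two
cells of $\delta^+$ adjacent to $t_k$, since otherwise the term would have
changed again. By \eqref{size}, we get
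$\Lambda\mc C_k\lesssim\mc E_k+\mc E_{k+1}$ in $\delta^+$. Now we sum over
these $k$ and use $E(\delta^+)\le\eps$.

\medskip
\noindent\textbf{Step 2:} An estimate for the influence of a neighbouring cell.
\medskip

Call a cell \emph{old} if it belongs to $\delta^-$, with the same size, and
\emph{new} otherwise. Let $t<T$ be a node of $\delta'$, and let $\mc C'(t)$ be
the corresponding term of $C(\delta')$. Let $I'$ be a cell of size $y$ that
occurs during the phase and is adjacent to $t$. Suppose that the cell of
$\delta'$ on the other side of $t$ has size $\lesssim x$. Put
$S:=\nu(t)x^{-2a}y^{-b}$ if $I'$ is on the right of $t$, and
$S:=\nu(t)y^{-2a}x^{-b}$ if it is on the left. We claim that, uniformly in
$\eta\in(0,1)$,
\begin{equation}\label{three}
\Lambda S\lesssim\Lambda\,\mc C'(t)+\eta^{-p}\Lambda\,\nu(t)x^{-p}
+\eta^2\gamma w(t)x^2,
\end{equation}
unless $I'$ is a new initial cell with $y<\eta x$.

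If $I'$ is old, then the cell of $\delta'$ on that side has size at most $y$,
so $S\lesssim\mc C'(t)$. If $y\ge\eta x$, then $S\le\eta^{-p}\nu(t)x^{-p}$.
Otherwise $I'$ is a new interval with $y<\eta x$. Its parent, with midpoint
$t'$, was selected with a quotient of at least $\Lambda$. By \eqref{spline},
\eqref{dC} and \eqref{size},
\[
\Lambda S\le4\Lambda\,\nu(t')y^{-p}\lesssim\gamma w(t)y^2
\le\eta^2\gamma w(t)x^2.
\]

\medskip
\noindent\textbf{Step 3:} The second inequality in \eqref{goal} holds.
\medskip

Unmarked quantities now refer to $\delta$. Let $\mc M$ be the set of all
$k\ge1$ such that $I_k$ is subdivided in $\delta'$. Every other interval of
$\delta$ lies in an interval of $\delta'$. The error density
$\gamma(h+Lh^2/2)w(t)$ increases with $h$, so these other intervals contribute
at most $E(\delta')<E(\delta)/2$ to $E(\delta)$. Hence one of the following
three cases occurs. In each of them, $\eta$ is chosen small in terms of $d$ and
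$\chi$.

\emph{Case 1: $\sum_{k\in\mc M\setminus\{1\}}\mc E_k\ge E(\delta)/6$.}
Let $k\in\mc M\setminus\{1\}$, and let $C'_k$ be the sum of the terms
$\mc C'(t)$ with $t\in I_k$. The endpoints and the midpoint of $I_k$ are nodes
of $\delta'$, and $\nu(t)h_k^{-p}\le4c_k\le4C'_k$ for $t\in I_k$. We apply
\eqref{three} with $x=h_k$ at the endpoints other than $T$. Together with
\eqref{price} and \eqref{dC}, this gives
$\mc D_k\lesssim\eta^{-p}\Lambda C'_k+\eta^2\mc D_k$. We absorb the last term
and sum over $k$, using $\sum_kC'_k\le2C(\delta')$.

\emph{Case 2: $\mc E_0\ge E(\delta)/6$.}
Put $x:=h_0$. Since $E(\delta')\lesssim\gamma w(0)x^2$, both cells of $\delta'$
adjacent to $0$ have size $\lesssim x$, and so $\nu(0)x^{-p}\lesssim\mc C'(0)$.
Now \eqref{three} with $I'=I_1$ gives
$\mc D_0\lesssim\Lambda\mc C_0\lesssim\eta^{-p}\Lambda C(\delta')+\eta^2\mc D_0$,
and we absorb the last term.

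\emph{Case 3: $1\in\mc M$ and $\mc E_1\ge E(\delta)/6$.}
Put $x:=h_1$ and $B:=\eta^{-p}\Lambda C(\delta')+\eta^2\mc D_1$. Let $t<T$ be
any node of $\delta'$ in the first interval of $\delta^-$. Then
$w(t)\asymp w(0)$. As in Case 2, both cells of $\delta'$ adjacent to $t$ have
size $\lesssim x$, and $\nu(t)x^{-p}\lesssim C(\delta')$. Thus the right-hand
side of \eqref{three} is $\lesssim B$ at all these nodes. It follows that
$\Lambda(c_1+\mc C_1)\lesssim B$, and also that $\Lambda\mc C_0\lesssim B$
unless $I_0$ is new and $h_0<\eta x$.

In this remaining situation, consider the last step before $\delta$ in which
the initial cell was selected, and mark the quantities just before it with a
tilde. Then $\tilde h_0=2h_0<2\eta\tilde h_1$, and the selection rule gives
\[
\tilde{\mc C}_0\le\Delta\tilde C_0
\le\frac{\tilde{\mc D}_0}{\tilde{\mc D}_1}\,\Delta\tilde C_1
\lesssim\eta^2\big(\tilde c_1+\tilde{\mc C}_1+\tilde{\mc C}_0\big).
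\]
For small $\eta$, we obtain $\tilde{\mc C}_0\le\tilde c_1+\tilde{\mc C}_1$.
Since $\tilde h_1\ge x$ and $b\le2a\le p$,
\[
\mc C_0=4^a(\tilde h_1/x)^b\,\tilde{\mc C}_0
\lesssim\nu(\tilde h_1/2)\,x^{-p}+\nu(\tilde h_1)\,x^{-2a}\tilde h_2^{-b},
\]
where the last term is absent if $\tilde h_1=T$. As $1\in\mc M$, both
$\tilde h_1/2$ and $\tilde h_1$ are nodes of $\delta'$, and they lie in the
first interval of $\delta^-$. Applying \eqref{three} with $I'=\tilde I_2$, we
find again that $\Lambda\mc C_0\lesssim B$. By \eqref{price}, we conclude that
$\mc D_1\lesssim B$, and we absorb the term $\eta^2\mc D_1$.
\end{proof}

\section{The minimal true cost}

We now admit arbitrary discretizations, with no relation between time steps and
grid sizes. The asymptotics of $\hat C^*$ will be expressed in terms of
\begin{gather*}
V(t):=\int_{R(t)}|F(x)|\,dx,\qquad
J:=\int_0^T\big(V(t)w(t)^q\big)^{\frac1{q+1}}dt,\\
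\Gamma:=\frac{q^q(LP)^{d+1}}{(d+1)^{d+1}(4d)^{2d}}.
\end{gather*}
The constant $\Gamma$ arises from the weighted inequality of arithmetic and
geometric means, which gives
\begin{equation}\label{amgm}
4^{-d}h^{-d-1}s^{-2d}\ge\Gamma\,(LPh+s)^{-q}\qquad\forall\,h,s>0,
\end{equation}
with equality if $LPh:s=(d+1):2d$.

\medskip

For a lower bound on the cost, estimate \eqref{apriori} is too weak. It permits
holes of size $\eps$ in the sets $R_\delta(k)$, whereas the grids have size
about $\eps^2$. We control the holes by the numbers
\begin{equation}\label{gap}
g_0:=\rho_0,\qquad g_k:=\rho_k+(g_{k-1}-rh_k)_+,
\end{equation}
which depend on a parameter $r>0$ and satisfy $g_k\le2E(\delta)$. This is a
form of Lindley's recursion from queueing theory \cite{Lindley}. It expresses
that projections can widen the holes, while a full-dimensional velocity set
closes them at a positive speed.

\begin{lemma}\label{lem:cone}
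Let $j\le k$, $y\in R_\delta(j)$, $f\in\R^d$ and $r'\ge r$. Suppose that
$B_{2r'}(f)\subset F(x)$ whenever $\|x-y\|\le P(t_k-t_j)+E(\delta)$. Then
\[
y+(t_k-t_j)B_{r'}(f)\subset R_\delta(k)+B_{g_k/2}.
\]
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=j$ being trivial. Let $u\in B_{r'}(f)$,
and put $z_i:=y+(t_i-t_j)u$. By the induction hypothesis, there is
$x\in R_\delta(k-1)$ with $\|x-z_{k-1}\|\le g_{k-1}/2\le E(\delta)$. As
$\|u\|\le P$, we have $B_{2r'}(f)\subset F(x)$. Moreover,
$\|z_k-x-h_kf\|\le g_{k-1}/2+r'h_k$. Hence the distance from $z_k$ to
$x+h_kF(x)$ is at most $(g_{k-1}/2-r'h_k)_+\le(g_{k-1}-rh_k)_+/2$. The
projection adds at most $\rho_k/2$.
\end{proof}

Let $\Omega:=\{x:|F(x)|>0\}$. If $B_{3r}(f)\subset F(y)$, then a comparison of
support functions shows that
\begin{equation}\label{inner}
B_{2r}(f)\subset F(x)\qquad\forall\,x\in B_{r/L}(y).
\end{equation}
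In particular, $\Omega$ is open. The next lemma shows that cones as in
Lemma~\ref{lem:cone} cover almost all of $R(t)\cap\Omega$. Stronger interior
properties of reachable sets are known under additional hypotheses, see e.g.\
\cite{Cannarsa}. For $Q\subset[0,T]\times\R^d$, we write
$Q(t):=\{x:(t,x)\in Q\}$.

\begin{lemma}\label{lem:open}
There is a relatively open set $\mc O\subset[0,T]\times\R^d$ with the following
properties.
\begin{itemize}
\item[a)] For $t>0$, the set $\mc O(t)$ is a dense subset of $R(t)\cap\Omega$
of full measure.
\item[b)] For every compact $Q\subset\mc O$, there are $r,\eps_0>0$ such that
$Q(t_k)\subset R_\delta(k)+B_{g_k/2}$ for all $k$ whenever
$E(\delta)\le\eps_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mc O$ be the union of all cones
\[
\{(t,x):s<t<s+\tau,\ t\le T,\ \|x-z-(t-s)f\|<r'(t-s)\}
\]
with $s\in[0,T)$, $z\in R(s)$ and $r',\tau>0$, such that
$B_{2r'}(f)\subset F(x)$ for all $x\in B_{2P\tau}(z)$. The straight lines from
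the apex into such a cone are solutions, so $\mc O(t)\subset R(t)\cap\Omega$.

Let $t>0$ and $y\in R(t)\cap\Omega$. By \eqref{inner}, there are $f,r',\tau$
with $B_{2r'}(f)\subset F(x)$ on $B_{3P\tau}(y)$. For
$0<\vartheta<\min\{t,\tau\}$, choose
$z\in R(t-\vartheta)\cap B_{P\vartheta}(y)$. The cone with apex
$(t-\vartheta,z)$ shows that $\mc O(t)\cap B_{2P\vartheta}(y)$ contains an open
ball of radius $r'\vartheta$. Hence $\mc O(t)$ has positive lower density at
$y$, and Lebesgue's density theorem gives a).

A compact set $Q\subset\mc O$ is a finite union of compact sets that each lie
in one cone. Let $r$ be the least of the corresponding numbers $r'$. On each
piece, the strict inequalities defining its cone hold with a fixed margin. Let
$t_j$ be the first node with $t_j\ge s$. By \eqref{apriori}, there is
$y\in R_\delta(j)$ with $\|y-z\|\le E(\delta)+P\max_kh_k$. Thus $(t_j,y)$ tends
to the apex $(s,z)$ as $E(\delta)\to0$, and Lemma~\ref{lem:cone} gives b).
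\end{proof}

We can now compare the normalized counts $\hat V_k$ with $V$ and with its outer
approximations $V^\eta$, where
\[
\hat V_k:=\hat{\mc C}_k\,\rho_k^d\Big(\frac{\rho_{k+1}}{h_{k+1}}\Big)^d,\qquad
V^\eta(t):=\int_{R(t)+B_\eta}|F(x)+B_\eta|\,dx.
\]

\begin{proposition}\label{prop:counts}
There are continuous functions $0\le V_1\le V_2\le\dots$ on $[0,T]$ and numbers
$r_i>0$ such that the following statements hold.
\begin{itemize}
\item[a)] We have $V_i\to V$ as $i\to\infty$ and $V^\eta\to V$ as $\eta\to0$,
locally uniformly on $(0,T]$. In particular, $V$ is continuous on $(0,T]$.
\item[b)] If $\eta\ge(L+2)E(\delta)+\rho_{k+1}/h_{k+1}$, then
$\hat V_k\le V^\eta(t_k)$.
\item[c)] For fixed $i$, and with $r=r_i$ in \eqref{gap}, we have
$\hat V_k\ge(\rho_k/g_k)^d(V_i(t_k)-o(1))$ as $E(\delta)\to0$, uniformly in
$\delta$ and $k$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose continuous functions $\varphi_i\ge0$ with compact supports
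$Q_i\subset\mc O$ that increase to the indicator function of $\mc O$. Put
$V_i(t):=\int\varphi_i(t,x)|F(x)|\,dx$, and let $r_i$ be the number that
Lemma~\ref{lem:open}b) assigns to $Q_i$. Since $R$ is continuous with compact
values, $V^\eta$ is upper semicontinuous, and it decreases to $V$ as
$\eta\to0$. By Lemma~\ref{lem:open}a), the upper semicontinuous functions
$V^{1/i}-V_i$ decrease to zero on $(0,T]$. Dini's theorem gives a).

By \eqref{count}, we have
\[
\rho_k^d\sum_{x\in R_\delta(k)}|F(x)|\le\hat V_k
\le\rho_k^d\sum_{x\in R_\delta(k)}|F(x)+B_{\rho_{k+1}/h_{k+1}}|.
\]
The cubes $B_{\rho_k/2}(x)$ with $x\in R_\delta(k)$ have disjoint interiors and
lie in $R(t_k)+B_{2E(\delta)}$, and $F(x)\subset F(y)+B_{LE(\delta)}$ for
$y\in B_{\rho_k/2}(x)$. This proves b). For small $E(\delta)$, the cubes
$B_{g_k/2}(x)$ cover $Q_i(t_k)$. Volume is continuous on compact convex sets,
so $x\mapsto|F(x)|$ is uniformly continuous on bounded sets. Therefore
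$g_k^d\sum_x|F(x)|\ge V_i(t_k)-o(1)$, which proves c).
\end{proof}

The following lower bound holds for all discretizations, however irregular. The
use of H\"older's inequality at the end is the usual argument behind mesh
equidistribution, cf.\ \cite{deBoor}.

\begin{proposition}\label{prop:lower}
We have $\hat C(\delta)E(\delta)^q\ge\Gamma J^{q+1}-o(1)$ as $E(\delta)\to0$.
\end{proposition}

\begin{proof}
Fix $i$, and take $r=r_i$ in \eqref{gap}. Let $\mc G$ be the set of all $k\ge1$
with $rh_k\ge g_{k-1}$. We have $g_k=\rho_k$ for $k\in\mc G$, and
$g_k-g_{k-1}=\rho_k-rh_k$ for the other $k\ge1$. Summing the increments of $g$
and using $g_n\ge0$, we find
\begin{equation}\label{badtime}
\sum_{k\ge1,\ k\notin\mc G}h_k\le\frac1r\sum_{k=0}^n\rho_k\le\frac{2E(\delta)}r.
\end{equation}
If $k\in\mc G$, and $k'$ is its predecessor in $\mc G\cup\{0\}$, then
$g_{k-1}\le\rho_{k'}+\dots+\rho_{k-1}$. Since $w$ is decreasing, this implies
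$\sum_{k\in\mc G}w(t_k)g_{k-1}\le\sum_{k=0}^nw(t_k)\rho_k$. Put
\[
s_k:=\frac{\sqrt{g_{k-1}\rho_k}}{2h_k},\qquad z_k:=LPh_k+s_k.
\]
It follows from \eqref{Elow} that
\[
E(\delta)\ge\sum_{k\in\mc G}w(t_k)\Big(LPh_k^2+\frac{g_{k-1}+\rho_k}4\Big)
\ge\sum_{k\in\mc G}h_kw(t_k)z_k.
\]
By Proposition~\ref{prop:counts}c) and \eqref{amgm}, we have, with
$W_k=(V_i(t_{k-1})-o(1))_+$,
\[
\hat{\mc C}_{k-1}\ge\frac{W_kh_k^d}{(g_{k-1}\rho_k)^d}
=h_kW_k\,4^{-d}h_k^{-d-1}s_k^{-2d}\ge\Gamma h_kW_kz_k^{-q}.
\]
H\"older's inequality now yields
\[
\hat C(\delta)E(\delta)^q\ge\Gamma\Big(\sum_{k\in\mc G}h_k
\big(W_kw(t_k)^q\big)^{\frac1{q+1}}\Big)^{q+1}.
\]
By \eqref{badtime}, the sum converges to $\int_0^T(V_iw^q)^{1/(q+1)}dt$. This
integral tends to $J$ as $i\to\infty$.
\end{proof}

Algorithm~\ref{alg:twopass} is designed to make these inequalities
asymptotically sharp. Its first pass produces upper estimates $U_i$ of $V$, and
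its second pass computes the reachable sets.

\begin{algorithm}[ht]
\KwIn{Tolerance $\eps>0$.}
$N\gets\lceil\eps^{-1/2}\rceil$; $\eta\gets N^{-1/2}$;
$\tau_i\gets iT/N$ for $i=0,\dots,N$\;
run \eqref{euler} for the discretization $\tilde\delta$ with nodes $\tau_i$ and
grid sizes $N^{-2}$\;
\For{$i\gets1$ \KwTo $N$}{
$Y_i\gets\pi_\eta(R_{\tilde\delta}(i)+B_\eta)$; $w_i\gets w(\tau_{i-1})$\;
$U_i\gets\frac1N+\eta^{2d}\sum_{y\in Y_i}\#\pi_\eta(F(y)+B_{(L+1)\eta})$\;}
$\tilde J\gets\frac TN\sum_{i=1}^N(U_iw_i^q)^{1/(q+1)}$;
$\rho_0\gets2e^{-LT}\eps/(N+1)$\;
\For{$i\gets1$ \KwTo $N$}{
$z_i\gets\frac N{N+1}\,\eps\,\tilde J^{-1}(U_i/w_i)^{1/(q+1)}$\;
split $[\tau_{i-1},\tau_i]$ into the fewest equal intervals whose length $h$
satisfies $LPh\le(d+1)z_i/q$\;
give these intervals the grid size $\rho=4dz_ih/(q(1+Lh))$\;}
run \eqref{euler} for the resulting discretization $\delta$\;
\caption{Two-pass Euler scheme}\label{alg:twopass}
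\end{algorithm}

\begin{theorem}\label{thm:optimal}
We have
\[
\lim_{\eps\to0}\eps^q\,\hat C^*(\eps)=\Gamma J^{q+1}.
\]
Algorithm~\ref{alg:twopass} returns a discretization with $E(\delta)\le\eps$,
and it computes $(\Gamma J^{q+1}+o(1))\eps^{-q}$ grid points in total. The
limit is positive if and only if $F(x)$ has interior points for some
$x\in\mc R$. In this case, the total cost is $(1+o(1))\hat C^*(\eps)$.
\end{theorem}

\begin{proof}
On $[\tau_{i-1},\tau_i]$, we have $LPh+(1+Lh)\rho/(2h)\le z_i$, so
\[
E(\delta)\le\frac\eps{N+1}+\frac TN\sum_{i=1}^Nw_iz_i=\eps.
\]
Now let $\eps\to0$, with constants depending on the problem. We have
$E(\tilde\delta)=O(1/N)$. By Proposition~\ref{prop:counts}b), the first pass
and the evaluation of the $U_i$ compute $O(N^q)=o(\eps^{-q})$ grid points.

For small $\eps$ and $t\in[\tau_{i-1},\tau_i]$, we have
$\dist_H(R(t),R_{\tilde\delta}(i))\le\eta/2$. The cubes $B_{\eta/2}(y)$ with
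$y\in Y_i$ then cover $R(t)+B_{\eta/2}$ and lie in $R(t)+B_{3\eta}$. By
\eqref{count} and the Lipschitz property,
\begin{equation}\label{sandwich}
V^{\eta/2}(t)\le U_i-\tfrac1N\le V^{(2L+3)\eta}(t).
\end{equation}
Dominated convergence gives $\tilde J\to J$. From $1/N\le U_i\lesssim1$ and
$q+1\ge5$, we obtain
\[
\underline z:=\eps N^{-1/(q+1)}\lesssim z_i\lesssim\eps N^{1/(q+1)}
\lesssim\eps^{9/10}=o(1/N).
\]
Consequently, uniformly in $i$,
\begin{equation}\label{balanced}
LPh=(1+o(1))\frac{d+1}qz_i,\qquad\frac\rho{2h}=(1+o(1))\frac{2d}qz_i.
\end{equation}
In particular, $(L+2)\eps+\rho/h\le\eta/2$ for small $\eps$. By
Proposition~\ref{prop:counts}b) and \eqref{sandwich}, we have $\hat V_k\le U_i$
whenever $t_k\in[\tau_{i-1},\tau_i)$.

All grid sizes, including $\rho_0$, are $\gtrsim\underline z^2$, and
$h/\rho\lesssim1/\underline z$. Hence the $N$ Euler steps that start at the
points $\tau_{i-1}$ have total cost
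$O(N\underline z^{-3d})=o(N^2\eps^{-3d})=o(\eps^{-q})$. Every other Euler step
in $[\tau_{i-1},\tau_i]$ maps between equal grids. By \eqref{balanced} and the
equality case of \eqref{amgm}, it costs at most
$U_ih^d\rho^{-2d}=(1+o(1))\Gamma hU_iz_i^{-q}$. Since
\[
\frac TN\sum_{i=1}^NU_iz_i^{-q}=\Big(1+\frac1N\Big)^q\eps^{-q}\tilde J^{q+1},
\]
the total cost is at most $(\Gamma J^{q+1}+o(1))\eps^{-q}$.
Proposition~\ref{prop:lower} provides the matching lower bound for
$\hat C^*(\eps)$.

If $\mc R\cap\Omega=\emptyset$, then $V=0$. Otherwise, as $\Omega$ is open, it
meets $R(t)$ for some $t>0$. Then $\mc O\ne\emptyset$, so $V$ is positive on an
interval.
\end{proof}

\section{The true cost of the greedy algorithm}

In this section, we assume that
\begin{equation}\label{H}
F(x)\text{ has interior points for every }x\in\mc R.
\end{equation}
Accordingly, $a=b=d$ and $p=3d=q-1$, and we have
$\hat V_k=\hat v_{R,k}\hat v_{F,k}$. By Lemma~\ref{lem:open}, the function $V$
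is positive on $(0,T]$. The initial set remains arbitrary, so $V$ may tend to
zero at $t=0$.

We fix thresholds $\eps_1>\eps_2>\dots$ with limit zero and let
Algorithm~\ref{alg:greedy} run indefinitely. Step $m$ transforms $\delta^{(m)}$
into $\delta^{(m+1)}$. We denote the weight it uses by $\nu_m$ and the quotient
it selects by $\lambda_m$. Every phase is finite, so $E(\delta^{(m)})\to0$. Let
$\hmax_m$ and $\hmin_m$ be the largest and the smallest length of an interval
of $\delta^{(m)}$, and put
\[
\sigma_m:=\min_{i\le m}\lambda_i^{1/(q+1)},\qquad
\omega_m:=\min_{i\le m}\min\{1,\hmin_i/\hmax_i^{\,2}\}^d,\qquad
\mu(t):=|X_0+B_t|.
\]
The function $\mu$ is increasing, $\mu(t)\ge t^d$, and \eqref{pack} gives
$\mu(Mt)\le(2M+2)^d\mu(t)$. Implicit constants may depend on the problem and on
the run, but not on any step or cell index. We omit the index $m$ when it is
clear.

\medskip

The weights are computed on discretizations that the algorithm has chosen
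itself. We first need bounds on them that do not presuppose good choices.

\begin{lemma}\label{lem:volumes}
For every $\delta^{(m)}$, we have $h_0\lesssim h_1$, and the associated
surrogate volumes satisfy $\hat v_{F,k}\asymp1$,
$\hat v_{R,0}\asymp\mu(\rho_0)$ and
\[
\max\{h_k^d,\ \omega_m\mu(t_k)\}\lesssim\hat v_{R,k}\lesssim\mu(t_k),
\qquad k=1,\dots,n.
\]
\end{lemma}

\begin{proof}
By \eqref{dC}, we have $\Delta C_1\ge4^{-d}\Delta C_0$. Hence $I_1$ is selected
only if $h_0\lesssim h_1$, and no other step increases $h_0/h_1$.

For the other claims, we may disregard finitely many $m$. By \eqref{H},
\eqref{inner} and compactness, there are $r,\tau_*>0$ with the following
property: for each $y\in\mc R+B_{P\tau_*}$, some ball $B_{2r}(f)$ lies in
$F(x)$ for all $x\in B_{2P\tau_*}(y)$. We assume that $\delta=\delta^{(m)}$
satisfies $E(\delta)\le P\tau_*$, $\hmax\le\tau_*/2$ and $\gamma\hmax\le r$.

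By \eqref{count}, every image $\pi_{\rho_k}(x+h_kF(x))$ in \eqref{euler} has
$\asymp(h_k/\rho_k)^d$ elements. This gives $\hat v_{F,k}\asymp1$ and
$\hat v_{R,k}\gtrsim h_k^d$. The inclusions
\[
R_\delta(0)+B_{\rho_0/2}\subset X_0+B_{\rho_0}\subset R_\delta(0)+B_{3\rho_0/2}
\]
give $\hat v_{R,0}\asymp\mu(\rho_0)$. For $k\ge1$, the set
$R_\delta(k)+B_{\rho_k/2}$ lies within distance
$Pt_k+\rho_0+\dots+\rho_k\lesssim t_k$ of $X_0$, which gives the upper bound.

Let $G:=\max_j\rho_j\lesssim\hmax^2$. Since $\rho_k\le rh_k$ for $k\ge1$,
recursion \eqref{gap} implies $g_k\le G$. We claim that
\begin{equation}\label{fat}
|R_\delta(k)+B_G|\gtrsim\mu(t_k),\qquad k\ge1.
\end{equation}
If $t_k>\tau_*$, this follows from Lemma~\ref{lem:cone} with
$t_k-t_j\in[\tau_*/2,\tau_*]$. If $t_k\le\tau_*$, take a maximal
$Mt_k$-separated subset of $X_0$, where $M$ is a large constant. By
\eqref{pack}, it has $\gtrsim\mu(t_k)/t_k^d$ points. For each such point $z$,
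Lemma~\ref{lem:cone} with $j=0$ provides a ball of radius $rt_k$ in
$(R_\delta(k)+B_G)\cap B_{Pt_k+\rho_0/2}(z)$. As $\rho_0\lesssim t_k$, these
balls are disjoint for large $M$, and \eqref{fat} follows.

Finally, put $\xi:=G+Mh_k$ with $M\ge1+2P+\gamma T$. Then
$|R_\delta(k-1)+B_\xi|\gtrsim\mu(t_k)$. For $k\ge2$, this follows from
\eqref{fat} and $t_k\le2t_{k-1}$, and for $k=1$, the set contains
$X_0+B_{t_1}$. Thus $R_\delta(k-1)$ has a $\xi$-separated subset with
$\gtrsim\mu(t_k)/\xi^d$ points. Their images are disjoint, so
$\hat v_{R,k}\gtrsim\mu(t_k)(h_k/\xi)^d\gtrsim\omega_m\mu(t_k)$.
\end{proof}

Next we convert these bounds into bounds on the time steps. We use the
exponents
\[
\beta:=\frac{q+1}{2d+2}\in\big(1,\tfrac32\big),\qquad
\zeta:=\frac{2d}{q+1}<\tfrac23.
\]

\begin{lemma}\label{lem:steps}
The intervals of $\delta^{(m)}$ satisfy
\begin{equation}\label{hlow}
h_k\gtrsim\sigma^\beta\qquad\text{and}\qquad
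h_k\gtrsim\sigma\big(\omega t_k\mu(t_k)\big)^{1/(q+1)}.
\end{equation}
If $\lambda_m=\sigma_m^{q+1}$, then, with $A:=\nu_m(0)h_0^{-2d}$, they also
satisfy
\begin{equation}\label{hup}
h_k^{d+2}\lesssim\sigma^{d+2}(\omega t_k)^{-\zeta}
+\begin{cases}\sigma^{q+1}A,&k=1,\\0,&k\ge2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $i\le m$. We apply Lemma~\ref{lem:volumes} to the discretization from which
$\nu_i$ was computed, and we mark its quantities with a tilde. Since $\rho_0$
never increases, we obtain
\begin{equation}\label{nu0}
\nu_i\lesssim1,\qquad\nu_m(0)\lesssim\nu_i(0),\qquad
\rho_0^d\le\mu(\rho_0)\lesssim\nu_i(0).
\end{equation}
Suppose that step $i$ bisects an interval $I\subset\tilde I_j$ with midpoint
$t'$. Linear interpolation gives
$\nu_i(t')\gtrsim(|I|/\tilde h_j)\tilde h_j^d\ge|I|^d$. It also gives
$\nu_i(t')\gtrsim(t'/\tilde t_1)\omega\mu(\tilde t_1)$ if $j=1$, and
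$\nu_i(t')\gtrsim\omega\mu(\tilde t_{j-1})$ if $j\ge2$. Furthermore, the
quotient selected in step $i$ is at least $\sigma^{q+1}$. In view of
\eqref{dE} and \eqref{dC}, we have
\begin{equation}\label{parent}
\nu_i(t')\gtrsim\max\{|I|^d,\ \omega t'\mu(t')\}\qquad\text{and}\qquad
|I|^{q+1}\gtrsim\sigma^{q+1}\nu_i(t').
\end{equation}
If $I$ is the parent of $I_k$, then $t'\ge t_k/2$, and \eqref{hlow} follows.
If $I_k=[0,T]$, then \eqref{hlow} holds because $\sigma\le\sigma_0$.

Now let $t\in(0,T)$ be a node of $\delta^{(m)}$, and consider an adjacent
interval of length $y$. Let its parent have midpoint $t'\ge t/2$ and be
bisected in step $i<m$. If steps $i$ and $m$ belong to the same phase, then
$\nu_m(t)\le4\nu_i(t')$ by \eqref{spline}. Otherwise, $t$ is a node of the
discretization from which $\nu_m$ was computed, and $\nu_m(t)\lesssim\mu(t)$.
In both cases, $\nu_i(t')\gtrsim\omega t\,\nu_m(t)$, so \eqref{parent} gives
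$y^{q+1}\gtrsim\sigma^{q+1}\omega t\,\nu_m(t)$. Since $\nu_m\lesssim1$ and
$2d<q+1$, we deduce that
\[
\nu_m(t)\,y^{-j}\lesssim\big(\sigma(\omega t)^{1/(q+1)}\big)^{-j},
\qquad j\in\{d,2d\}.
\]
Put $x:=\sigma(\omega t_k)^{1/(q+1)}$. If $\lambda_m=\sigma^{q+1}$, then
$\mc D_k\le\sigma^{q+1}\Delta C_k$. The positive endpoints of $I_k$ are at
least $t_k/2$, so for $k\ge2$ we get
\[
h_k^2\lesssim\sigma^{q+1}\big(h_k^{-3d}+h_k^{-2d}x^{-d}+h_k^{-d}x^{-2d}\big).
\]
For $k=1$, the last term in the bracket is replaced by $Ah_1^{-d}$. If
$h_k\ge x$, this implies \eqref{hup}, because
$\sigma^{q+1}x^{-2d}=\sigma^{d+2}(\omega t_k)^{-\zeta}$. If $h_k<x$, then
$h_k\lesssim\sigma$, and \eqref{hup} holds as well.
\end{proof}

A very short time step after a coarse grid leaves holes in the discrete
reachable set. These holes lower the weight and thereby encourage further short
time steps. We now rule out that this feedback persists.

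\begin{proposition}\label{prop:boot}
As $m\to\infty$, we have $\sigma_m\to0$, $\hmax_m^{\,2}=o(\hmin_m)$ and
$\hmax_m^{\,2}=o(\sigma_m)$. In particular, $\omega_m\gtrsim1$.
\end{proposition}

\begin{proof}
By \eqref{hlow}, we have $\sigma_m^\beta\lesssim\hmin_m\to0$. As $\beta>1$, it
suffices to prove that
\begin{equation}\label{alpha}
\hmax_m\lesssim\sigma_m^\alpha\qquad\forall\,m
\end{equation}
for some $\alpha>\beta/2$. Statement \eqref{alpha} is trivial for $\alpha=0$.
We assume that it holds for some $\alpha\in[0,\beta/2]$ and improve the
exponent. Since $\hmax_m$ is nonincreasing, we need only consider steps with
$\lambda_m=\sigma_m^{q+1}$.

By \eqref{hlow} and \eqref{alpha}, we have
$\hmin_i/\hmax_i^{\,2}\gtrsim\sigma_i^{\beta-2\alpha}\ge\sigma^{\beta-2\alpha}$
for $i\le m$. Hence $\omega\gtrsim\sigma^{d(\beta-2\alpha)}$. To estimate $A$,
let $i<m$ be the last step that selected the initial cell. Its quotient was at
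least $\sigma_i^{q+1}$, so \eqref{nu0} and \eqref{alpha} give
\[
A\lesssim\nu_i(0)h_0^{-2d}\lesssim h_0^2\,\hmax_i^{\,d}\,\sigma_i^{-q-1}
\lesssim h_0^2\,\sigma^{\alpha d-q-1}.
\]
If there is no such step, then $h_0=T$, and the resulting bound holds
trivially. We multiply its $d$-th power by the inequality $A\lesssim h_0^{-2d}$
and obtain $A^{d+1}\lesssim\sigma^{d(\alpha d-q-1)}$.

Now we insert the bounds for $\omega$ and $A$ into \eqref{hup} and use
$t_k\ge h_k$. This shows that \eqref{alpha} holds with $\alpha$ replaced by the
smaller of the numbers
\[
\alpha_1:=\frac{d+2-\zeta d(\beta-2\alpha)}{d+2+\zeta},\qquad
\alpha_2:=\frac{q+1+\alpha d^2}{q+1+d^2}.
\]
Both are affine in $\alpha$. We have $\alpha_2>\alpha$ because $\alpha<1$. For
$\alpha=0$, we have $\alpha_1>0$ because $\zeta\beta=d/(d+1)$. For
$\alpha=\beta/2$, we have $\alpha_1>9/11>\beta/2$. Therefore
$\min\{\alpha_1,\alpha_2\}-\alpha$ has a positive lower bound on $[0,\beta/2]$,
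and finitely many repetitions produce an exponent greater than $\beta/2$.
\end{proof}

We are ready to compare the greedy algorithm with the best possible
discretization. Let $\theta:=2\cdot3^{1/(q+1)}$, and define
\[
\underline\kappa_d:=\frac{(2d+2)^{d+1}(4d)^{2d}}{q^q},\qquad
\overline\kappa_d:=\underline\kappa_d\max_{1\le x\le\theta}
x^q\,\frac{(\theta-x)+\theta^{-q}(x-1)}{\theta-1}.
\]

\begin{theorem}\label{thm:greedy}
Assume \eqref{H}, and let $\eps_1>\eps_2>\dots$ tend to zero. Then the
discretizations $\delta_\ell$ of Algorithm~\ref{alg:greedy} satisfy
\[
\underline\kappa_d
\le\liminf_{\ell\to\infty}\frac{\hat C(\delta_\ell)}{\hat C^*(\eps_\ell)}
\le\limsup_{\ell\to\infty}\frac{\hat C(\delta_\ell)}{\hat C^*(\eps_\ell)}
\le\overline\kappa_d,
\]
and $\delta_\ell$ is reached after $\Theta(1/\eps_\ell)$ subdivisions as
$\ell\to\infty$.
\end{theorem}

\begin{proof}
Fix $\tau=2^{-j}T$ with $j\ge1$, and let $m\to\infty$. The terms $o(\cdot)$ may
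depend on $\tau$, but the implicit constants do not. Choose $s\le m$ with
$\lambda_s=\sigma_m^{q+1}$. Then $\sigma_s=\sigma_m=\sigma$, and $s\to\infty$
because $\sigma\to0$. For large $m$, the point $\tau$ is a node of
$\delta^{(s)}$ and of its refinement $\delta^{(m)}$. Unless stated otherwise,
all quantities refer to $\delta^{(m)}$.

\medskip
\noindent\textbf{Step 1:} The weights converge.
\medskip

By Proposition~\ref{prop:boot}, we have $\max_k\rho_k=o(\hmin)$. For every
fixed $r$, this implies $g_k=\rho_k$ for all $k$ once $m$ is large. By
Proposition~\ref{prop:counts}, we get $\hat V_k-V(t_k)\to0$, uniformly for
nodes in compact subsets of $(0,T]$. Since $R(t)\subset\Omega$, the proof of
that proposition also applies with the volumes of the velocity sets replaced by
$1$. It shows that $|R(t)|$ is positive and continuous on $(0,T]$, and that
$\hat v_{R,k}-|R(t_k)|\to0$ in the same sense. Hence the splines $v_R$ and
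$v_F$ converge to $|R|$ and $V/|R|$, and $\nu_m\to\gamma^{-2d}V$ locally
uniformly on $(0,T]$.

\medskip
\noindent\textbf{Step 2:} On $[\tau,T]$, the time steps follow the profile
\[
H(t):=\sigma\Big(\frac{V(t)}{2\gamma^{2d+1}w(t)}\Big)^{1/(q+1)}
\]
up to the factor $\theta$.
\medskip

Consider an interval of $\delta^{(s)}$ or $\delta^{(m)}$ in $[\tau/2,T]$, with
length $h$, and a point $t$ in it. Since $h\le\hmax_s\to0$, the index of the
step that created it tends to infinity, uniformly over all such intervals. The
quotient of that step was at least $\sigma^{q+1}$. By \eqref{dE}, \eqref{dC}
and Step 1,
\[
2\gamma w(t)h^2\ge(1-o(1))\sigma^{q+1}\gamma^{-2d}V(t)h^{-3d},
\]
which means that $h\ge(1-o(1))H(t)$.

Now let $I_k\subset[\tau,T]$ be an interval of $\delta^{(s)}$, let $t\in I_k$,
and let $y$ be the minimum of $h_k/2$ and the lengths of the neighbouring
intervals of $\delta^{(s)}$. Each of the three terms in \eqref{dC} is at most
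$(1+o(1))\gamma^{-2d}V(t)y^{-3d}$. Thus $\mc D_k\le\sigma^{q+1}\Delta C_k$
implies
\[
(h_k/2)^2y^{3d}\le(3+o(1))H(t)^{q+1}.
\]
If $y<h_k/2$, then $y$ is the length of a neighbour, so
$(1-o(1))H(t)\le y\le h_k/4$. This leads to $4\le3+o(1)$, which is impossible
for large $m$. Hence $y=h_k/2$ and $h_k\le(\theta+o(1))H(t)$. This upper bound
persists under refinement.

Let $h(t)$ be the length of the interval of $\delta^{(m)}$ that contains $t$,
and put $u:=h/H$. We have shown that
\begin{equation}\label{u}
1-o(1)\le u(t)\le\theta+o(1)\qquad\text{uniformly on }[\tau,T].
\end{equation}

\medskip
\noindent\textbf{Step 3:} The interval $[0,\tau]$ contributes little.
\medskip

Since $\omega\gtrsim1$ and $\zeta/(d+2)<1/4$, estimate \eqref{hup} gives
$h_k\lesssim\sigma t_k^{-1/4}$ in $\delta^{(s)}$ for $k\ge2$. The cells $I_0$
and $I_1$ of $\delta^{(s)}$ contribute $O(\hmax_s^{\,2})=o(\sigma)$ to the
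error bound. Subdivision lowers the error bound, so
\begin{equation}\label{layerE}
\sum_{t_k\le\tau}\mc E_k\lesssim\sigma\tau^{3/4}+o(\sigma).
\end{equation}

We have $\hat{\mc C}_k=\gamma^{-2d}\hat V_kh_k^{-2d}h_{k+1}^{-d}$ and
\begin{equation}\label{young}
h_k^{-2d}h_{k+1}^{-d}\le\tfrac23h_k^{-3d}+\tfrac13h_{k+1}^{-3d}.
\end{equation}
Lemma~\ref{lem:volumes} and \eqref{hlow} therefore yield
\begin{equation}\label{layerC}
\sum_{0<t_k\le\tau}\hat{\mc C}_k
\lesssim\sum_{0<t_k\le2\tau}\mu(t_k)h_k^{1-q}
\lesssim\sigma^{-q}\sum_{0<t_k\le2\tau}h_kt_k^{-\frac q{q+1}}
\lesssim\sigma^{-q}\tau^{\frac1{q+1}}.
\end{equation}
For the node $t_0$, let $i<m$ be the last step that selected $I_0$ or $I_1$.
It raised the estimated cost by at least $\frac12\nu_i(0)h_0^{-2d}h_1^{-d}$ and
lowered the error bound by $O(\hmax^2)$. Using \eqref{nu0}, we obtain
\begin{equation}\label{layer0}
\hat{\mc C}_0\lesssim\nu_i(0)h_0^{-2d}h_1^{-d}
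\lesssim\hmax^2\sigma^{-q-1}=o(\sigma^{-q}).
\end{equation}

\medskip
\noindent\textbf{Step 4:} Bounds for the product $\hat CE^q$.
\medskip

Let $E_\tau$ and $\hat C_\tau$ be the sums of the terms $\mc E_k$ and
$\hat{\mc C}_k$ with $t_k>\tau$. By Step 1 and \eqref{young},
\[
E_\tau=(1+o(1))\,\gamma\int_\tau^TwHu\,dt,\qquad
\hat C_\tau\le(1+o(1))\,\gamma^{-2d}\int_\tau^TV(Hu)^{-q}\,dt.
\]
Let $\Phi:=(Vw^q)^{1/(q+1)}$ and $c:=(2\gamma^{2d+1})^{-1/(q+1)}$. Then
$wH=c\sigma\Phi$ and $VH^{-q}=(c\sigma)^{-q}\Phi$. In particular,
$E_\tau\asymp\sigma$ and $\hat C_\tau\lesssim\sigma^{-q}$ for large $m$.
Writing $\langle\cdot\rangle$ for the mean over $[\tau,T]$ with respect to
$\Phi\,dt$, we get
\[
\hat C_\tau E_\tau^q\le(1+o(1))\,\gamma^{d+1}J^{q+1}
\langle u^{-q}\rangle\langle u\rangle^q.
\]
As in the classical proof of Kantorovich's inequality, we bound the convex
function $x^{-q}$ on $[1,\theta]$ by its chord. By \eqref{u}, this gives
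$\langle u^{-q}\rangle\langle u\rangle^q
\le\overline\kappa_d/\underline\kappa_d+o(1)$. Note that
$\gamma^{d+1}=\underline\kappa_d\Gamma$. We add the contributions
\eqref{layerE}, \eqref{layerC} and \eqref{layer0}, let $m\to\infty$, and then
let $\tau\to0$. We find that $E\asymp\sigma$ and
\begin{equation}\label{limsup}
\limsup_{m\to\infty}\hat CE^q\le\overline\kappa_d\,\Gamma J^{q+1}.
\end{equation}

For the lower bound, put $y_k:=\frac23h_k+\frac13h_{k+1}$, and let all sums
extend over $\tau<t_k<T$. We have $h_k^{-2d}h_{k+1}^{-d}\ge y_k^{-3d}$ and
$y_k^2\le\frac23h_k^2+\frac13h_{k+1}^2$. By Step 1 and H\"older's inequality,
\begin{align*}
\hat CE^q&\ge(1-o(1))\,\gamma^{d+1}\Big(\sum V(t_k)y_k^{-3d}\Big)
\Big(\sum w(t_k)y_k^2\Big)^q\\
&\ge(1-o(1))\,\gamma^{d+1}\Big(\sum\Phi(t_k)y_k\Big)^{q+1}.
\end{align*}
The last sum converges to $\int_\tau^T\Phi\,dt$. Letting $\tau\to0$, we obtain
\begin{equation}\label{liminf}
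\liminf_{m\to\infty}\hat CE^q\ge\underline\kappa_d\,\Gamma J^{q+1}.
\end{equation}

\medskip
\noindent\textbf{Step 5:} Conclusion.
\medskip

We have $\delta_\ell=\delta^{(m)}$ for the least $m$ with
$E(\delta^{(m)})\le\eps_\ell$. The preceding step lowered the error bound by
$O(\hmax_m^{\,2})=o(E(\delta^{(m)}))$, so $E(\delta_\ell)/\eps_\ell\to1$. The
bounds on the cost now follow from \eqref{limsup}, \eqref{liminf} and
Theorem~\ref{thm:optimal}.

The number of subdivisions is $m=n-1+\log_2(T/h_0)$. By \eqref{hlow} and
$\mu(t)\ge t^d$,
\[
n=\sum_{k=1}^nh_k\,h_k^{-1}
\lesssim\sigma^{-1}\sum_{k=1}^nh_kt_k^{-\frac{d+1}{q+1}}\lesssim\sigma^{-1}.
\]
If $i<m$ is the last step that selected the initial cell, then \eqref{nu0}
gives $h_0^2\gtrsim\sigma^{q+1}\nu_i(0)h_0^{-2d}\gtrsim\sigma^{q+1}$. Hence
$m\lesssim1/\sigma\asymp1/\eps_\ell$. Conversely,
$\eps_\ell\ge\gamma\sum_{k=1}^nh_k^2\ge\gamma T^2/n$.
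\end{proof}

\begin{remark}
We have $\underline\kappa_d^{1/q}=2x^x(1-x)^{1-x}$ with
$x=(d+1)/q\in(\frac13,\frac12]$. This number equals $1$ for $d=1$, increases
strictly with $d$, and is less than $1.06$. Thus $\underline\kappa_d$ grows
exponentially. This loss is caused by the coupling $\rho=2LPh^2$, which differs
for $d\ge2$ from the optimal coupling $\rho\sim\frac{4d}{d+1}LPh^2$ in
\eqref{balanced}.

On the other hand, $\theta<2.5$, so
$\overline\kappa_d\le\underline\kappa_d\theta^q<3^q$. Under \eqref{H}, we
therefore have $\hat C(\delta_\ell)\le\hat C^*(\eps_\ell/3)$ for all large
$\ell$, in every dimension. If $\eps_{\ell+1}\le\eps_\ell/2$ for all $\ell$,
then a geometric series shows that the upper bound in Theorem~\ref{thm:greedy}
also holds for the cumulative cost of all runs of \eqref{euler} up to level
$\ell$, with the constant $\overline\kappa_d/(1-2^{-q})$.
\end{remark}

\section{Examples}

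We first compare the constants with computations reported in \cite{RW1}. The
rounded values below serve only as an illustration.

\begin{example}
The model problem of \cite{RW1} is $\dot x_i\in[0.9,1]Lx_i$ with $x_i(0)=1$ for
$i=1,\dots,d$, where $T=1$, $P=Le^L$, and $F$ is cut off outside the relevant
region. It satisfies \eqref{H}, and
\[
V(t)=\big(0.05L\,(e^{2Lt}-e^{1.8Lt})\big)^d.
\]
For $L=1$ and $\eps=2^{-6}$, we obtain the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$d$&$\Gamma J^{q+1}\eps^{-q}$&greedy cost in \cite{RW1}&ratio
&$\underline\kappa_d$&$\overline\kappa_d$\\\hline
$1$&$3.6\cdot10^{7}$&$5.4\cdot10^{7}$&$1.5$&$1$&$5.56$\\
$2$&$2.1\cdot10^{12}$&$6.6\cdot10^{12}$&$3.1$&$1.07$&$31.6$\\\hline
\end{tabular}
\end{center}
\end{example}

Without assumption \eqref{H}, the greedy algorithm can miss even the optimal
order of the true cost.

\begin{example}
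Let $d=2$, $X_0=[0,1]^2$, $F(x)=[-1,1]\times\{0\}$ and $L=P=T=1$, so that
$d_R=2$ and $d_F=1$. The discretization with $h_k=1/n$ and $\rho_k=n^{-2}$ for
$k\ge1$, and with $\rho_0=1/n$, has $E=O(1/n)$. The second coordinates of all
computed points remain in $\frac1n\Z$. Hence every discrete reachable set has
$O(n^3)$ points, every image has $O(n)$ points, and
$\hat C^*(\eps)=O(\eps^{-5})$.

Now fix $\eps_1,\dots,\eps_{\ell-1}$ in Algorithm~\ref{alg:greedy}, and let
$\eps_\ell\to0$. By Lemma~\ref{lem:terminate}, we have $h_k\asymp\eps_\ell$ and
$\rho_k\asymp\eps_\ell^2$ for all $k\ge0$. The largest grid size $G$ is an
integer multiple of all the others, and $0\in F(x)$. Therefore every discrete
reachable set contains $[0,1]^2\cap G\Z^2$, which has $\gtrsim\eps_\ell^{-4}$
points. There are $\gtrsim\eps_\ell^{-1}$ Euler steps, and every image has
$\gtrsim\eps_\ell^{-1}$ points, so $\hat C(\delta_\ell)\gtrsim\eps_\ell^{-6}$.
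Choosing the thresholds successively small enough, we obtain
$\hat C(\delta_\ell)/\hat C^*(\eps_\ell)\to\infty$.

Theorem~\ref{thm:phase} still applies here. The loss comes from the cost
estimator, which does not reflect that a coarse initial grid thins out all
later discrete reachable sets of this system.
\end{example}

\end{document}
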